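# A short proof of Neumann's coverage bounds for pointwise confidence intervals in heteroscedastic nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neumann (1992) showed that one-sided intervals based on an undersmoothed kernel estimator of order $r$, with Cornish–Fisher or wild bootstrap critical values, have coverage error $O((nh)^{1/2}h^r+(nh)^{-1})$. We give an elementary proof in his setting: a smooth mean, a regular fixed design, nonrandom bandwidths, and independent errors with bounded moments and a uniform Cramér condition. If residuals are recomputed in the bootstrap sample, the pilot bandwidth is taken at least of order $h$; some restriction of this kind is necessary. We expand only real-valued sums of independent variables, and treat discrete and continuous multipliers together. His bounds for bias-corrected intervals follow as well, for a correspondingly smoother mean and a pilot kernel with Lipschitz $(r-1)$-th derivative.

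*Mathematics Subject Classification.* Primary 62G15; secondary 62G08, 62E20.

*Key words and phrases.* Kernel regression, coverage error, self-normalized sum, concentration inequality, wild bootstrap.

## 1. Introduction

We study confidence intervals for the value of a regression function at an interior point when the errors have unequal variances. The central result of [Neu92], Theorems 4.1 and 4.2 there, concerns a studentized kernel estimator of order $r$ with an undersmoothing bandwidth $h$. Under the smoothness, moment and Cramér conditions recalled in Section 2, both an estimated Cornish–Fisher quantile and a wild bootstrap quantile give a coverage error of $O((nh)^{1/2}h^r+(nh)^{-1})$.

The original proof takes a bivariate Edgeworth expansion from [Sko86], transfers it to the studentized statistic by [Sko81], and identifies it through four approximate cumulants. For the randomness of the critical value it refers to an argument in [Hal91]. Two-point multipliers require a further construction, which decouples a subset of the residuals and controls a conditional characteristic function on a grid.

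We replace these steps by three observations. First, near a fixed critical value, a studentized sum is a real sum of independent variables plus a remainder of order $(nh)^{-1}$. Second, all our remainders, including the error of the bootstrap quantile, are dominated by polynomials of degree at most four. If the observations are divided into five blocks, every monomial misses a block. Conditioning then shows that such a remainder costs no more than a multiple of its mean absolute value, plus $O((nh)^{-1})$. Third, undersmoothing makes the residuals so accurate that the true errors can replace them in the bootstrap characteristic function. Its factors then become independent, whatever the law of the multipliers. Beyond elementary probability, we quote only Esseen's smoothing inequality and the Marcinkiewicz–Zygmund inequality.

These devices have antecedents. Linearizing the square root is customary for self-normalized sums; see [JSW03]. Randomized concentration inequalities are used at Berry–Esseen accuracy in [CS07]. Our version combines the projections of [Hoe48] with the practice of setting aside a block of summands, familiar from $U$-statistics [BGZ86]. Averaging the modulus of a conditional characteristic function appears in [Hal87] and [BR22]; see also [AP17]. The idea that the Cramér condition on the errors compensates for discrete multipliers, and the second moment bound expressing it, come from [Neu92] itself.

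Later work treats data-driven bandwidths [Neu95], local polynomials under random sampling [CCF22], and the wild bootstrap in linear models [KS11]. Expansions for self-normalized sums of i.i.d. vectors are developed in [Das26], where the second-order wild bootstrap results use multipliers with a density. None of these results is needed here.

Theorem 4.1 below contains Theorems 4.1 and 4.2 of [Neu92]. Our Theorems 4.2 and 4.3 give the two bias-corrected counterparts. Two conditions that are not stated in [Neu92], one on the pilot bandwidth and one on the kernel used for bias correction, are explained in Section 5.

## 2. Assumptions and notation

We observe
$$Y_j=m(x_j)+\varepsilon_j,\qquad j=1,\dots,n,$$
with independent centered errors whose variances $v_j$ are bounded away from $0$ and $\infty$. Fix $x_0\in(0,1)$ and $\alpha\in(0,1)$, and put $u=\Phi^{-1}(1-\alpha)$. Throughout, $n$ is large and $c,C$ denote positive constants.

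A kernel is a function $w$ of bounded variation, supported in $[-1,1]$, with integral one. It has order $p$ if $\int z^iw(z)\,dz=0$ for $1\le i<p$. Each bandwidth is nonrandom, tends to zero and comes with its own kernel. Only a shrinking neighbourhood of $x_0$ matters, so boundary kernels do not occur. With $s_0=0$, $s_j=(x_j+x_{j+1})/2$ and $s_n=1$, the Gasser–Müller smoother is
$$A_g\psi(x)=\sum_jW(x,g)_j\,\psi(x_j),\qquad W(x,g)_j=\int_{s_{j-1}}^{s_j}\frac1g\,w\Big(\frac{z-x}g\Big)dz .$$
It acts on vectors such as $Y$ in the same way. We use the following assumptions of [Neu92].

**(A1)** $m$ is $C^k$ near $x_0$, where $k\ge2$.

**(A2)** $\int_0^{x_j}d(t)\,dt=(j-1/2)/n$ for a continuous positive density $d$ on $[0,1]$.

**(A3)** The estimator is $\bar m=AY(x_0)=\sum_j\overline W_jY_j$. Either $A=A_h$ with a kernel of order $r$, or $1-A=(1-A_h)(1-A_{h_1})$ with $h_1\asymp h$ and kernel orders adding up to $r$. Here $1\le r\le k$.

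**(A4)** The residuals are $\hat\varepsilon_j=Y_j-A_fY(x_j)$, with a kernel of order $k$ and $f\asymp n^{-1/(2k+1)}$.

**(A5)** For each $\gamma>0$, $\ \sup_{j,n}\sup_{\|t\|\ge\gamma}|E\exp\{i(t_1\varepsilon_j+t_2\varepsilon_j^2)\}|<1$.

**(A6)** For each $p$, $\ \sup_{j,n}E|\varepsilon_j|^p<\infty$.

**(A7)** $h\asymp n^{-\lambda}$ with $\lambda>1/(2r+1)$.

Write $N=nh$. The theorems are trivial for $\lambda\ge1$, so we suppose $\lambda<1$. Define
$$\widehat V=\sum_j\overline W_j^2\hat\varepsilon_j^2,\qquad T_n=\frac{\bar m-m(x_0)}{\widehat V^{1/2}},\qquad \hat\rho=\frac{\sum_j\overline W_j^3\hat\varepsilon_j^3}{\widehat V^{3/2}},\qquad \hat t_\alpha=u-\hat\rho\,\frac{2u^2+1}6 .$$
A ratio with denominator zero may be given any value.

For the wild bootstrap, let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. and independent of the data, with
$$E\xi=0,\qquad E\xi^2=E\xi^3=1,\qquad E\xi^8<\infty .$$
This includes both laws from [HM90] that are considered in [Neu92]. One is supported on $(1\pm\sqrt5)/2$. The other is the law of $Z_1/\sqrt2+(Z_2^2-1)/2$ for independent standard normal $Z_1,Z_2$. Given a pilot bandwidth $g^*$, set
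$$\varepsilon_j^*=\hat\varepsilon_j\xi_j,\qquad Y_j^*=A_{g^*}Y(x_j)+\varepsilon_j^*,\qquad \hat\varepsilon_j^*=Y_j^*-A_fY^*(x_j),$$
$$\widehat V^*=\sum_j\overline W_j^2\hat\varepsilon_j^{*2},\qquad \widetilde V^*=\sum_j\overline W_j^2\varepsilon_j^{*2}.$$
We write $P^*$ and $E^*$ for probability and expectation given the data.

By (A2) the spacings are of exact order $n^{-1}$. Hence, near $x_0$,
$$\sum_jW(x,g)_j=1,\qquad \sum_j|W(x,g)_j|\le C,\qquad \max_j|W(x,g)_j|\le C(ng)^{-1}.\tag{1}$$
In particular, $\sum_j\overline W_j=1$, $|\overline W_j|\le C/N$, and $J=\{j:\overline W_j\ne0\}$ has at most $CN$ elements. Weights of modulus below $1/(2CN)$ contribute at most $1/2$ to the sum, so at least $N/(2C)$ weights have modulus at least $1/(2CN)$. Therefore $V=\sum_j\overline W_j^2v_j\asymp N^{-1}$. Putting $a_j=\overline W_jV^{-1/2}$, we can fix five disjoint *blocks* $B_1,\dots,B_5\subset J$ such that
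$$\max_j|a_j|\le CN^{-1/2},\qquad \#B_i\ge cN,\qquad |a_j|\ge cN^{-1/2}\ \text{ for }j\in B_i .\tag{2}$$

For $p\ge2$ and independent centered $Z_j$, the Marcinkiewicz–Zygmund and Minkowski inequalities give
$$\Big\|\sum Z_j\Big\|_p\le C_p\Big\|\Big(\sum Z_j^2\Big)^{1/2}\Big\|_p\le C_p\Big(\sum\|Z_j\|_p^2\Big)^{1/2}.\tag{3}$$
By conditioning, (3) also holds if the $Z_j$ are independent and centered under $P^*$.

## 3. Edgeworth expansion near the critical value

One proposition will serve for the sample and for the bootstrap sample. Let $\zeta_1,\dots,\zeta_n$ be independent and centered, with finite eighth moments. For $j\in J$, let $X_j$ be a constant multiple of $\zeta_j$. Assume

**(C1)** $\ \sum_JEX_j^2=1$, $\ \sum_JEX_j^8\le CN^{-3}$, and $\sum_{B_i}EX_j^2\ge c$ for each block.

Put
$$S=\sum_JX_j,\qquad Q=\sum_JX_j^2,\qquad \rho=\sum_JEX_j^3,\qquad t_\alpha=u-\rho\,\frac{2u^2+1}6 .$$
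The sum that we expand is
$$L=S-\frac u2(Q-1)=\sum_JL_j,\qquad L_j=X_j-\frac u2(X_j^2-EX_j^2).$$
Hölder's inequality gives $\sum_JE|X_j|^p=O(N^{1-p/2})$ for $2\le p\le8$. Thus $\|Q-1\|_2=O(N^{-1/2})$, and $\sum_JE|L_j|^p=O(N^{1-p/2})$ for $p=3,4$. For $B\subset J$ we also get
$$\begin{aligned}\sigma_B^2&:=\sum_BEL_j^2=\sum_BEX_j^2-u\sum_BEX_j^3+O(N^{-1}),\\ \kappa_B&:=\sum_BEL_j^3=\sum_BEX_j^3+O(N^{-1}).\end{aligned}\tag{4}$$
Let $\varphi_j$ be the characteristic function of $L_j$. With an independent copy $L_j'$,
$$|\varphi_j(t)|^2=E\cos t(L_j-L_j')\le1-t^2EL_j^2+\tfrac43|t|^3E|L_j|^3 .$$
So there is a $\gamma>0$, depending only on $u$ and the constants above, such that for each block
$$\prod_{B_i}|\varphi_j(t)|\le e^{-\gamma t^2}\qquad\text{for }|t|\le\gamma N^{1/2}.\tag{5}$$
With this $\gamma$, our second condition is

**(C2)** $\ \int_{\gamma N^{1/2}}^N\prod_{B_i}|\varphi_j(t)|\,dt\le N^{-1}$ for each block.

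We measure remainders as follows.

**Definition 3.1.** A *majorant* is a sum $M=M_1+\dots+M_5$, where $M_i\ge0$ is a function of $(\zeta_j)_{j\notin B_i}$. The *size* of a random variable $R$ is
$$\langle R\rangle=\inf_M\{EM+P(|R|>M)\}.$$

Sums and positive multiples of majorants are majorants. This gives two rules, which we use without comment. First, $\langle R+R'\rangle\le\langle R\rangle+\langle R'\rangle$. Second, if $|R|\le C|R'|$ outside an event of probability $p$, with $C\ge1$, then $\langle R\rangle\le C\langle R'\rangle+p$.

**Lemma 3.1.** *Every polynomial $\Pi$ of degree at most four in $\zeta_1,\dots,\zeta_n$ satisfies $\langle\Pi\rangle\le31\,E|\Pi|$.*

*Proof.* Let $E_i$ integrate out the variables in $B_i$. These operators commute. Every monomial of $\Pi$ misses some block, so $\prod_{i=1}^5(1-E_i)\Pi=0$. Expanding the product gives
$$|\Pi|\le\sum_{\emptyset\ne K\subset\{1,\dots,5\}}\Big|\Big(\prod_{i\in K}E_i\Big)\Pi\Big| .$$
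Each of the 31 terms is free of the variables of some block and has mean at most $E|\Pi|$. ∎

**Proposition 3.1.** *Assume (C1) and (C2). Let $\widehat Q\ge0$ be a polynomial of degree at most two in the $\zeta_j$. Let $y$ be an affine function of $(\zeta_j)_{j\notin J}$, for example a constant. If $T$ and $R$ are random variables with $T=S\widehat Q^{-1/2}+R$ on $\{\widehat Q>0\}$, then*
$$P(T\le t_\alpha+y)=1-\alpha+\phi(u)Ey+O\big(N^{-1}+Ey^2+\|\widehat Q-Q\|_2+\langle R\rangle\big).$$
*The implied constant depends only on $\alpha$, the bound for $\#J/N$ and the constants in (C1).*

The proof is in Section 6.

For the original sample we take
$$\zeta_j=\varepsilon_j,\qquad X_j=a_j\varepsilon_j,\qquad \widehat Q=\widehat V/V .$$
Outside the proof of Proposition 3.1, unstarred symbols refer from now on to this choice. Condition (C1) follows from (2) and (A6). By (2) and (A5), the integrand in (C2) is at most $e^{-cN}$, so (C2) holds too. The following estimates are also proved in Section 6.

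**Lemma 3.2.** *Assume (A1)–(A7), and put $\eta=N^{-1}+(ng^*)^{-1}$ and $D^*=(\widehat V^*-\widetilde V^*)/V$.*

(i) *There is a $\delta\in(0,1/8)$ such that, for each $p\ge2$,*
$$\max_J\|\hat\varepsilon_j-\varepsilon_j\|_p=O(N^{-1/2-2\delta}),\qquad \|\widehat Q-1\|_p=O(N^{-1/2}).$$
*In particular, $P(|\widehat Q-1|>1/2)=O(N^{-1})$.*

(ii) *$\|\widehat Q-Q\|_2=O(N^{-1})$ and, unconditionally, $\|D^*\|_2=O(\eta)$.*

(iii) *$\langle\hat t_\alpha-t_\alpha\rangle=O(N^{-1})$.*

## 4. Confidence intervals for $m(x_0)$

### 4.1. Intervals based on undersmoothing

Let $\tau_1=\hat t_\alpha$. Let $\tau_2$ and $\tau_3$ be $(1-\alpha)$-quantiles, under $P^*$, of
$$T_2^*=\frac{\sum_j\overline W_j\varepsilon_j^*}{(\widehat V^*)^{1/2}}\qquad\text{and}\qquad T_3^*=\frac{\sum_j\overline W_j\varepsilon_j^*}{(\widetilde V^*)^{1/2}} .$$
The three intervals are $I_i=[\bar m-\widehat V^{1/2}\tau_i,\infty)$.

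For the bootstrap sample we take
$$\zeta_j=\xi_j,\qquad X_j^*=a_j\hat\varepsilon_j\xi_j\,\widehat Q^{-1/2},$$
and mark the corresponding objects of Section 3 by a star. Then $Q^*=\widetilde V^*/\widehat V$. Since $E\xi^3=1$, we have $t_\alpha^*=\hat t_\alpha$.

**Proposition 4.1.** *Under (A1)–(A7) there is a set $\mathcal C_n$ of samples, of probability $1-O(N^{-1})$, on which $|\widehat Q-1|\le1/2$ and the $X_j^*$ satisfy (C1) and (C2) under $P^*$, with nonrandom constants.*

This is proved in Section 6. It lets us locate the bootstrap quantiles.

**Proposition 4.2.** *Under (A1)–(A7), $\langle\tau_i-t_\alpha\rangle=O(N^{-1})$ for $i=1,3$, and $\langle\tau_2-t_\alpha\rangle=O(\eta)$.*

*Proof.* The case $i=1$ is Lemma 3.2(iii). Suppose that a bootstrap statistic $T^*$ satisfies, on $\mathcal C_n$ and for all real $y$,
$$\big|P^*(T^*\le\hat t_\alpha+y)-(1-\alpha)-\phi(u)y\big|\le C_1(y^2+H),\tag{6}$$
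where $H>0$ is a function of the data. Put $y_0=3C_1H/\phi(u)$ and $c_1=(\phi(u)/(3C_1))^2$. If $H\le c_1$, then $y_0^2\le H$, and (6) gives
$$P^*(T^*\le\hat t_\alpha-y_0)<1-\alpha<P^*(T^*\le\hat t_\alpha+y_0).$$
Every $(1-\alpha)$-quantile $\tau$ of $T^*$ then lies within $y_0$ of $\hat t_\alpha$. Markov's inequality, applied to a majorant, gives $P(H>c_1)\le C\langle H\rangle$. With Lemma 3.2(iii) we obtain
$$\langle\tau-t_\alpha\rangle\le C(N^{-1}+\langle H\rangle).\tag{7}$$

For $T_3^*=S^*(Q^*)^{-1/2}$, Proposition 3.1 gives (6) with $H=N^{-1}$.

Next, $T_2^*=S^*(\widehat Q^*)^{-1/2}$, where $\widehat Q^*=\widehat V^*/\widehat V$ is quadratic in the $\xi_j$. On $\mathcal C_n$,
$$\big(E^*(\widehat Q^*-Q^*)^2\big)^{1/2}\le2(E^*D^{*2})^{1/2}\le\eta+\eta^{-1}E^*D^{*2}=:H_2 .\tag{8}$$
Thus (6) holds with $H=H_2$. For fixed multipliers, $D^*$ is quadratic in the data. So $H_2$ is a polynomial of degree at most four in the $\varepsilon_j$, and Lemmas 3.1 and 3.2(ii) give $\langle H_2\rangle=O(\eta)$. ∎

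**Theorem 4.1.** *Assume (A1)–(A7), and for $i=2$ also $h=O(g^*)$. Then*
$$P(m(x_0)\in I_i)=1-\alpha+O\big((nh)^{1/2}h^r+(nh)^{-1}\big),\qquad i=1,2,3 .$$
*Without the condition on $g^*$, the bound for $i=2$ holds with the additional term $(ng^*)^{-1}$.*

*Proof.* By Lemma 6.1, the bias $b_n=E\bar m-m(x_0)$ satisfies $b_nV^{-1/2}=O(N^{1/2}h^r+N^{-1})$. When $\widehat Q>0$, coverage means $T_n\le\tau_i$, that is,
$$S\widehat Q^{-1/2}+R\le t_\alpha,\qquad R=b_nV^{-1/2}\widehat Q^{-1/2}-(\tau_i-t_\alpha).$$
Since $\widehat Q\ge1/2$ with probability $1-O(N^{-1})$,
$$\langle R\rangle\le C(N^{1/2}h^r+N^{-1})+\langle\tau_i-t_\alpha\rangle .$$
Now apply Proposition 3.1 with $y=0$, together with Lemma 3.2(ii) and Proposition 4.2. ∎

### 4.2. Intervals with an estimated bias

Let $\hat b_n=(A-1)A_gY(x_0)$ and $I_{ic}=[\bar m-\hat b_n-\widehat V^{1/2}\tau_i,\infty)$. We add the following assumption.

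**(A8)** $m$ is $C^{r+s}$ near $x_0$. The kernel of $A_g$ has order $s$, and its $(r-1)$-th derivative is Lipschitz on $\mathbb R$.

**Theorem 4.2.** *Assume (A1)–(A8), and for $i=2$ also $h=O(g^*)$. Then*
$$P(m(x_0)\in I_{ic})=1-\alpha+O\big((nh)^{1/2}h^rg^s+(h/g)^{r+1}+(nh)^{-1}\big),\qquad i=1,2,3 .$$

*Proof.* We may suppose $\theta=h/g\le1$. By Lemma 6.1,
$$\beta:=(b_n-E\hat b_n)V^{-1/2}=O(N^{1/2}h^rg^s+N^{-1}).$$
By the same lemma, $(\hat b_n-E\hat b_n)V^{-1/2}$ is a linear form in $O(N/\theta)$ errors, with coefficients $O(N^{-1/2}\theta(\theta^r+N^{-1}))$. Write it as $Z+y$, where $Z$ collects the indices in $J$. Then $Ey=0$ and
$$\|Z\|_2=O(\theta^{r+1}+N^{-1}),\qquad Ey^2=O(\theta^{2r+1}+N^{-2}).\tag{9}$$
For any critical value $\tau$, and $\widehat Q>0$, the corrected interval covers $m(x_0)$ exactly when $S\widehat Q^{-1/2}+R\le t_\alpha+y$, where
$$R=(\beta-Z)\widehat Q^{-1/2}+y(1-\widehat Q^{-1/2})-(\tau-t_\alpha).$$
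If $|\widehat Q-1|\le1/2$, then
$$|R|\le C\big(|\beta|+|Z|+y^2+(\widehat Q-1)^2\big)+|\tau-t_\alpha| .$$
By Proposition 3.1 and Lemmas 3.1 and 3.2, the coverage error is therefore
$$O\big(N^{1/2}h^rg^s+\theta^{r+1}+N^{-1}+\langle\tau-t_\alpha\rangle\big).\tag{10}$$
Proposition 4.2 bounds the last term. ∎

### 4.3. Intervals in which the bootstrap reproduces the bias

Take $A_{g^*}=A_g$. Let $t_\alpha^b$ be a $(1-\alpha)$-quantile, under $P^*$, of
$$T_n^*=\frac{AY^*(x_0)-A_gY(x_0)}{(\widehat V^*)^{1/2}},$$
and let $I^b=[\bar m-\widehat V^{1/2}t_\alpha^b,\infty)$.

**Theorem 4.3.** *Under (A1)–(A8),*
$$P(m(x_0)\in I^b)=1-\alpha+O\big((nh)^{1/2}h^rg^s+(h/g)^{r+1}+(nh)^{-1}+h^r\big).$$

*Proof.* Again suppose $\theta\le1$, so that $\eta\asymp N^{-1}$. Put $\beta^*=\hat b_n\widehat V^{-1/2}$. When $\widehat V>0$, $I^b$ is the explicitly corrected interval with critical value $\tau=t_\alpha^b-\beta^*$. This is a quantile of
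$$T_n^*-\beta^*=S^*(\widehat Q^*)^{-1/2}+R^*,\qquad R^*=\beta^*\big((\widehat Q^*)^{-1/2}-1\big).$$
On $\mathcal C_n$ we have $|\beta^*|\le CN^{1/2}|\hat b_n|$ and $E^*(\widehat Q^*-1)^2\le C(N^{-1}+E^*D^{*2})$. Moreover, $|R^*|\le C|\beta^*(\widehat Q^*-1)|$ when $|\widehat Q^*-1|\le1/2$. Lemma 3.1, applied under $P^*$, gives
$$\langle R^*\rangle^*\le C\big(|\beta^*|\,E^*|\widehat Q^*-1|+E^*(\widehat Q^*-1)^2\big)\le C(|\hat b_n|+\hat b_n^2+H_2).$$
By Proposition 3.1 and (8), inequality (6) holds with $H=|\hat b_n|+\hat b_n^2+H_2$. By (9) and Lemma 6.1,
$$\|\hat b_n\|_2\le C(h^r+N^{-1}+N^{-1/2}\theta^{r+1/2})\le C(h^r+N^{-1}+\theta^{2r+1}).$$
Lemma 3.1 gives the same bound for $\langle H\rangle$. The assertion follows from (7) and (10). ∎

## 5. Discussion

1) The comparison of rates in [Neu92] follows from these bounds. Suppose $k\ge r+s$. Undersmoothing with a kernel of order $r+s$ and $h\asymp n^{-3/(2(r+s)+3)}$ gives a coverage error of $O(n^{-U})$. Balancing the three terms in Theorem 4.2 gives $O(n^{-U'})$. Here
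$$U=\frac{2(r+s)}{2(r+s)+3}>U'=\frac{2(r+s)}{2(r+s)+3+2s/(r+1)} .$$
As in [Neu92], the quantities compared are upper bounds.

2) Theorem 4.2 of [Neu92] names no condition on $g^*$, but $I_2$ needs one. If $g^*=n^{-2}$, then $A_{g^*}Y(x_j)=Y_j$, so
$$\hat\varepsilon_j^*=\hat\varepsilon_j(1+\xi_j)-A_f\varepsilon^*(x_j).$$
Hence $\widehat V^*/\widehat V\to2$ in probability. When $N^{1/2}h^r\to0$, the coverage then tends to $\Phi(u/\sqrt2)$ instead of $\Phi(u)$. The last sentence of Theorem 4.1 covers every pilot bandwidth tending to zero.

3) For bias correction, [Neu92] asks only for a continuous $(r-1)$-th derivative of the kernel. It then uses a bound on the weights, displayed before its formula (23). The Lipschitz condition in (A8) serves only to prove that bound, and plays no part in Theorem 4.1. On the other hand, we need neither condition (23) of [Neu92], nor $m^{(k)}(x_0)\ne0$, nor a Lipschitz design density. Our sign convention for all intervals is that of Section 4.2 there, with $u$ the upper normal quantile.

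4) We have not reproved the auxiliary expansions of [Neu92] that are uniform in the argument of the distribution function. Coverage at a fixed level depends only on a neighbourhood of $u$, and for that the single sum $L$ is enough.

## 6. Appendix

We begin with the deterministic estimates.

**Lemma 6.1.** *Assume (A1)–(A4) and (A7).*

(i) *$(1-A)m(x_0)=O(h^r+n^{-2}h^{-1})$.*

(ii) *Uniformly near $x_0$, both $(1-A_f)m$ and $(1-A_f)A_{g^*}m$ are $O((nf)^{-1/2})$.*

(iii) *If (A8) holds and $h\le g$, then*
$$(1-A)(1-A_g)m(x_0)=O(h^rg^s+n^{-2}h^{-1}).$$
*Moreover, $\hat b_n$ is a linear form in $O(ng)$ observations, with coefficients $O\big((ng)^{-1}((h/g)^r+(ng)^{-1})\big)$.*

*Proof.* Let $K_g\psi(x)=\int w(z)\psi(x+gz)\,dz$, and let $\|\cdot\|$ denote a supremum near $x_0$. The operator $K_g$ commutes with differentiation. For a kernel of order $p$, Taylor's formula gives $|(1-K_g)\psi|\le Cg^p\|\psi^{(p)}\|$.

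Let $\pi(z)$ be the design point nearest to $z$, and put $w_g(z)=g^{-1}w((z-x)/g)$. Then
$$(A_g-K_g)\psi(x)=\int w_g(z)\{\psi(\pi(z))-\psi(z)\}\,dz=O(n^{-1}\|\psi'\|).$$
If $\psi$ is $C^2$, the integral equals
$$\int w_g(z)\psi'(z)(\pi(z)-z)\,dz+O(n^{-2}\|\psi''\|).$$
The function $\pi(z)-z$ integrates to zero over each $[x_j,x_{j+1}]$, so it has a primitive of size $O(n^{-2})$. The total variation of $w_g\psi'$ is $O(g^{-1}\|\psi'\|+\|\psi''\|)$. Integrating by parts, we find
$$|(A_g-K_g)\psi|\le C\omega_g(\psi),\qquad \omega_g(\psi)=\min\{n^{-1}\|\psi'\|,\ n^{-2}g^{-1}(\|\psi'\|+\|\psi''\|)\}.$$
The second entry of the minimum is omitted if $\psi$ is not $C^2$.

All our smoothers are bounded in the supremum norm. In a product we may thus replace each of them by the corresponding $K$, starting with the innermost. This gives the bound $O(f^k+n^{-1})=O((nf)^{-1/2})$ in (ii). In both cases of (A3) it also gives
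$$|(1-A)\psi(x_0)|\le C\big(h^r\|\psi^{(r)}\|+\omega_h(\psi)\big).$$
For (i), take $\psi=m$. For the first part of (iii), take $\psi=(1-K_g)m$. This function differs from $(1-A_g)m$ by $O(n^{-2}g^{-1})$, and $\|\psi^{(r)}\|=O(g^s)$.

Finally, the coefficient of $Y_l$ in $\hat b_n$ is $(A-1)\psi(x_0)$ with $\psi=W(\cdot,g)_l$. By (A8), $\|\psi^{(p)}\|=O(n^{-1}g^{-1-p})$ for $p\le r$, which yields the stated bound. The coefficient vanishes unless $|x_l-x_0|\le Cg$. ∎

*Proof of Proposition 3.1.*

**1) Expansion of the linear part.** We use Esseen's inequality [Pet75, Chapter V] in the following form. Let $F$ be a distribution function. Let $G$ be differentiable and of bounded variation, with the same limits as $F$ at $\pm\infty$. If $\widehat F$ and $\widehat G$ are their Fourier–Stieltjes transforms, then, with an absolute constant $C$,
$$\sup|F-G|\le C\int_0^N\frac{|\widehat F(t)-\widehat G(t)|}t\,dt+\frac CN\sup|G'| .$$

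Let $B$ be $J$ or one of the blocks, and let $F_B$ be the distribution function of $\sum_BL_j$. Put
$$G_B(x)=\Phi(x/\sigma_B)-\frac{\kappa_B}{6\sigma_B^3}\Phi'''(x/\sigma_B),\qquad\text{so that}\qquad \widehat G_B(t)=e^{-\sigma_B^2t^2/2}\Big(1+\frac{\kappa_B(it)^3}6\Big).$$
By (4), $\sigma_B\asymp1$ and $\kappa_B=O(N^{-1/2})$. Hence $G_B'$ and $G_B''$ are bounded.

For $0\le t\le N^{1/6}$ we have $|\varphi_j(t)-1|^2\le t^4EL_j^4=O(N^{-1/3})$. Taking logarithms,
$$\sum_B\log\varphi_j(t)=-\frac{\sigma_B^2t^2}2+\frac{\kappa_B(it)^3}6+O(t^4/N).$$
The last two terms are bounded, so
$$|\widehat F_B(t)-\widehat G_B(t)|\le CN^{-1}(t^4+t^6)e^{-ct^2}.$$
On $[N^{1/6},N]$, the integral of $|\widehat F_B|+|\widehat G_B|$ is $O(N^{-1})$, by (5), (C2) and the formula for $\widehat G_B$. Consequently
$$\sup|F_B-G_B|=O(N^{-1}).\tag{11}$$

For $B=J$, (4) reads $\sigma_J^2=1-u\rho+O(N^{-1})$ and $\kappa_J=\rho+O(N^{-1})$. Thus $G_J'(u)=\phi(u)+O(N^{-1/2})$ and
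$$G_J(u)=\Phi(u)+\rho\,\phi(u)\Big(\frac{u^2}2-\frac{u^2-1}6\Big)+O(N^{-1})=1-\alpha+(u-t_\alpha)\phi(u)+O(N^{-1}).$$
Put $\tau=t_\alpha+y$. This variable is independent of $L$, and $(\tau-u)^2\le C(N^{-1}+y^2)$. By (11) and Taylor's formula at $u$,
$$P(L\le\tau)=EG_J(\tau)+O(N^{-1})=1-\alpha+\phi(u)Ey+O(N^{-1}+Ey^2).\tag{12}$$

**2) Concentration.** By (11), a block sum $\sum_{B_i}L_j$ falls into any given interval of length $\ell$ with probability at most $C(\ell+N^{-1})$. Let $M$ be a majorant. Conditioning in the $i$-th term on all variables outside $B_i$, we get
$$P(|L-\tau|\le M)\le\sum_{i=1}^5P(|L-\tau|\le5M_i)\le C(EM+N^{-1}).$$
Hence every random variable $R'$ satisfies
$$P(|L-\tau|\le|R'|)\le C(\langle R'\rangle+N^{-1}).\tag{13}$$

**3) Linearization.** We may suppose $\Delta=\|\widehat Q-Q\|_2\le1$, since otherwise the assertion is trivial. Then $E(\widehat Q-1)^2=O(N^{-1}+\Delta)$. The event $\mathcal E=\{|\widehat Q-1|\le1/2\}$ therefore fails with probability $O(N^{-1}+\Delta)$.

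Write $q=\widehat Q^{1/2}$. On $\mathcal E$ we have the identity $q(T-\tau)=L-\tau+R'$, where
$$R'=qR-(\tau-u)(q-1)+\frac u2(q-1)^2+\frac u2(Q-\widehat Q).$$
Since $|q-1|\le|\widehat Q-1|$, on $\mathcal E$
$$|R'|\le C\big(|R|+N^{-1}+y^2+(\widehat Q-1)^2+|\widehat Q-Q|\big).$$
Lemma 3.1 gives $\langle R'\rangle\le C(\langle R\rangle+N^{-1}+Ey^2+\Delta)$. On $\mathcal E$, the events $\{T\le\tau\}$ and $\{L\le\tau\}$ can differ only if $|L-\tau|\le|R'|$. The proposition follows from (12) and (13). ∎

*Proof of Lemma 3.2.*

(i) By (1), (3) and Lemma 6.1(ii), $\|\hat\varepsilon_j-\varepsilon_j\|_p=O((nf)^{-1/2})$ uniformly for $x_j$ near $x_0$. Since $\lambda>1/(2r+1)\ge1/(2k+1)$, we have $nf\ge N^{1+4\delta}$ for a small $\delta>0$. This proves the first bound. Hölder's inequality then gives $\|\widehat Q-Q\|_p=O(N^{-1/2})$, and (3) gives $\|Q-1\|_p=O(N^{-1/2})$.

(ii) We prove both bounds at once. Let $(e_j,\hat e_j)$ stand for $(\varepsilon_j,\hat\varepsilon_j)$ or for $(\varepsilon_j^*,\hat\varepsilon_j^*)$. In the first case read $N^{-1}$ for $\eta$. With $w_{jl}=W(x_j,f)_l$,
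$$\hat e_j-e_j=\mu_j-\sum_lw_{jl}e_l,$$
where $\mu_j=(1-A_f)m(x_j)$ or $\mu_j=(1-A_f)A_{g^*}Y(x_j)$, respectively. For the indices involved, $\|e_l\|_4=O(1)$. By (1), both $w_{jj}$ and $\sum_lw_{jl}^2$ are $O(N^{-1})$. By (1), (3) and Lemma 6.1(ii), $\|\mu_j\|_4^2=O(\eta)$, and hence $\|\hat e_j-e_j\|_4^2=O(\eta)$. Now
$$\sum_ja_j^2(\hat e_j^2-e_j^2)=\sum_ja_j^2\big\{(\hat e_j-e_j)^2-2w_{jj}e_j^2\big\}+2\sum_ja_j^2\mu_je_j-2\sum_{j\ne l}a_j^2w_{jl}e_je_l .$$
The first sum has $L^2$-norm $O(\eta)$ by the triangle inequality. The variables $\mu_je_j$ are orthogonal, and so are the $e_je_l$ with $j<l$. In the bootstrap case this is seen by conditioning on the data. Since $\sum_ja_j^4=O(N^{-1})$, the other two sums have second moments $O(\eta/N)$ and $O(N^{-2})$. Both are $O(\eta^2)$.

(iii) Put $\Gamma=\sum_ja_j^3\hat\varepsilon_j^3$, so that $\hat\rho=\Gamma\widehat Q^{-3/2}$. By (i),
$$E\Big|\Gamma-\sum_ja_j^3\varepsilon_j^3\Big|=O(N^{-1}).$$
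The last sum has mean $\rho$ and variance $O(N^{-2})$. Thus $E|\Gamma-\rho|=O(N^{-1})$. If $|\widehat Q-1|\le1/2$, then
$$|\hat\rho-\rho|\le C\big(|\Gamma-\rho|+N^{-1/2}|\widehat Q-1|\big).$$
Lemma 3.1 and (i) complete the proof. ∎

*Proof of Proposition 4.1.*

Let $\mathcal C_0$ be the event on which
$$\max_J|\varepsilon_j|\le N^\delta,\qquad \max_J|\hat\varepsilon_j-\varepsilon_j|\le N^{-1/2-\delta},\qquad |\widehat Q-1|\le N^{-1/4},$$
$$\sum_J\varepsilon_j^8\le N+\sum_JE\varepsilon_j^8,\qquad \sum_{B_i}a_j^2\varepsilon_j^2\ge\frac12\sum_{B_i}a_j^2v_j\quad(i=1,\dots,5).$$
Its complement has probability $O(N^{-1})$. For the first line, use Markov's inequality with high moments, (A6) and Lemma 3.2(i). For the second, use Chebyshev's inequality.

On $\mathcal C_0$ we have $\sum_J\hat\varepsilon_j^8\le CN$ and $\max_J|\hat\varepsilon_j^2-\varepsilon_j^2|\le CN^{-1/2}$. Hence the $X_j^*$ satisfy (C1) with nonrandom constants. These constants fix $\gamma$.

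It remains to check (C2). With $q=\widehat Q^{1/2}$,
$$|\varphi_j^*(qt)|=\Big|E^*\exp\Big\{it\Big(a_j\hat\varepsilon_j\xi-\frac u{2q}a_j^2\hat\varepsilon_j^2\xi^2\Big)\Big\}\Big| .$$
We compare this with
$$\chi_j(t)=\Big|E^*\exp\Big\{it\Big(a_j\varepsilon_j\xi-\frac u2a_j^2\varepsilon_j^2\xi^2\Big)\Big\}\Big|,$$
which depends on $\varepsilon_j$ alone. On $\mathcal C_0$, for $0\le t\le2N$ and $j\in J$, the two differ by at most
$$C\big(N^{1/2}|\hat\varepsilon_j-\varepsilon_j|+|\hat\varepsilon_j^2/q-\varepsilon_j^2|\big)\le C(N^{-\delta}+N^{2\delta-1/4})=:\epsilon_n\to0 .$$

Let $\xi'$ be an independent copy of $\xi$. Then
$$E\chi_j(t)^2=E\exp\Big\{it\Big(a_j(\xi-\xi')\varepsilon_j-\frac u2a_j^2(\xi^2-\xi'^2)\varepsilon_j^2\Big)\Big\}.$$
We integrate over $\varepsilon_j$ first. Suppose that $j$ lies in a block and $t\ge\gamma N^{1/2}/2$. On $\{|\xi-\xi'|\ge1\}$, the coefficient of $\varepsilon_j$ is bounded away from zero by (2), so (A5) applies. This event has positive probability because $E(\xi-\xi')^2=2$. Hence $E\chi_j(t)\le\nu$ for a constant $\nu<1$.

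The $\chi_j(t)$ are independent, and $1/2\le q\le2$ on $\mathcal C_0$. A change of variable and Fubini's theorem give
$$E\Big[1_{\mathcal C_0}\int_{\gamma N^{1/2}}^N\prod_{B_i}|\varphi_j^*(t)|\,dt\Big]\le2\int_{\gamma N^{1/2}/2}^{2N}\prod_{B_i}\big(E\chi_j(t)+\epsilon_n\big)\,dt\le4N(\nu+\epsilon_n)^{cN}.$$
By Markov's inequality, the part of $\mathcal C_0$ on which (C2) fails has exponentially small probability. Removing it gives $\mathcal C_n$. ∎
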